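# Minimax Error Analysis of Neural-Network-Based Engression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Engression estimates a conditional distribution by training a generator $Y=f(X,\varepsilon)$ with the energy score. For compositional generators of dimension-adjusted smoothness $\gamma$, Chen, Guo and Shen (2026) bounded its excess risk by $n^{-\gamma/(2\gamma+1)}$, up to logarithms. Under the same assumptions on the data, we show that engression over a smoothness-constrained network class, with enough noise draws, attains the exponent $\min\{\gamma,2\gamma/(2\gamma+1)\}$. A matching lower bound holds under a structural condition on the class. For $\alpha$-Hölder generators with $d$ covariates and a regular design, we then determine the minimax exponent both for scalar noise and for high-dimensional noise. In the second case a third regime appears, with exponent $\{(d+2)\alpha-d\}/\{(2d+1)\alpha-d\}$. The same estimator attains these exponents.

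## 1 Introduction

A regression function describes only the centre of a response $Y\in\mathbb R^p$ given covariates $X\in\mathbb R^d$. Prediction sets, tail probabilities and simulation require the conditional distribution itself, and it is natural to ask how accurately this distribution can be learned from $n$ observations.

Minimax answers are available when regularity is imposed on the conditional distribution function or density; see Pic et al. (2023), Schmidt-Hieber and Zamolodtchikov (2024), Tang and Yang (2025) and Kunkel et al. (2026). Generative modelling instead imposes regularity on a map $f^*$ with $Y=f^*(X,\varepsilon)$, as Schreuder et al. (2021) do in the unconditional case. A smooth generator can produce atoms and singular distributions, so density-based results do not settle this problem.

Engression (Shen and Meinshausen, 2025) fits such a generator by minimizing the energy loss. Chen et al. (2026, Theorem 4) proved the excess risk bound $n^{-\gamma/(2\gamma+1)}\log^{3/2}n$ for compositional generators, where $\gamma$ is the smallest ratio of effective smoothness to input dimension among the layers. Huang et al. (2026) obtained the same exponent for Hölder generators.

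Sharper bounds, with a growing number of noise draws, come from localization. Chai et al. (2026) give an oracle inequality for scalar responses, and Tan et al. (2026) give a Bernstein-type analysis for Hölder generators. Xie et al. (2027) treat compositional generators with dependent data. For networks with $s$ parameters, localization balances an approximation error $s^{-\gamma}$ against a stochastic error $s/n$, which gives the exponent $\gamma/(\gamma+1)$. Chai et al. reach $2\gamma/(2\gamma+1)$ for a scalar response with a compositional quantile function and a bounded conditional density. In these exponents the noise coordinates count towards the dimension.

We obtain the exponent $\min\{\gamma,2\gamma/(2\gamma+1)\}$ for vector responses, without any density assumption, and show when it is optimal. We then treat Hölder generators, for which that exponent is no longer sharp. Scalar noise turns out to cost nothing in the exponent. High-dimensional noise can have a cost, which we compute exactly. For $d\ge2$ it keeps the exponent below $(d+2)/(2d+1)<1$, however large the smoothness. Our estimator minimizes the same loss as that of Chen et al., but over a different class of sparse networks.

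Section 2 sets up the model, and Section 3 describes the networks. Section 4 states the rates and the error decomposition behind them. Section 5 lists what remains open, and Section 6 contains the proofs.

*Notation:* $|\cdot|$ is the Euclidean norm, $\|f\|_\infty=\sup|f|$, and $\mathcal N(\delta,\mathcal F)$ is the covering number in this norm. The constants $c,C>0$ may change from line to line. They depend only on the parameters of the target class and, where these are assumed, on the bounds for the density of $X$.

## 2 Statistical setting

We observe i.i.d. pairs $(X_i,Y_i)$ with $Y_i=f^*(X_i,\xi_i)$, $i=1,\dots,n$. Here $X_i\in[0,1]^d$, and the unobserved $\xi_i$ is independent of $X_i$ and has a known law $\mathbb P_\varepsilon$ on $[0,1]^k$. With $\varepsilon,\varepsilon'$ drawn independently from $\mathbb P_\varepsilon$, the energy loss is
$$\mathcal L(f;x,y)=\mathbb E|y-f(x,\varepsilon)|-\tfrac12\mathbb E|f(x,\varepsilon)-f(x,\varepsilon')|.$$
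Chen et al. divide this loss by $\sqrt p$, which changes only constants. Let $\mathcal R(f)$ and $\mathcal R_n(f)$ be its population and sample averages. Given $m\ge2$ further independent draws $\varepsilon_{ij}$ per observation, put
$$\mathcal R_n^{(m)}(f)=\frac1n\sum_{i=1}^n\Big\{\frac1m\sum_j|Y_i-f(X_i,\varepsilon_{ij})|-\frac1{2m(m-1)}\sum_{j\ne j'}|f(X_i,\varepsilon_{ij})-f(X_i,\varepsilon_{ij'})|\Big\}.$$
By the triangle inequality, all three risks are $2$-Lipschitz in $\|\cdot\|_\infty$.

The excess risk $\mathcal E(f)=\mathcal R(f)-\mathcal R(f^*)$ is half the squared energy distance between the two conditional laws, averaged over $X$ (Székely and Rizzo, 2013). Its square root therefore satisfies the triangle inequality. For scalar responses with conditional distribution functions $F_f$,
$$\mathcal E(f)=\mathbb E\int\{F_f(y\mid X)-F_{f^*}(y\mid X)\}^2\,dy.\tag{1}$$

## 3 Deep neural network classes

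Let $\mathcal F(L,\mathbf p,s,K)$ denote the ReLU networks from $[0,1]^{d+k}$ to $\mathbb R^p$ with depth $L$, width vector $\mathbf p$ and at most $s$ nonzero parameters, all in $[-1,1]$. Each output is truncated to $[-K,K]$. With $V=\prod_j(p_j+1)$, Proposition 2 of Chen et al. (2026) gives, for $0<\delta\le1$,
$$\log\mathcal N(\delta,\mathcal F(L,\mathbf p,s,K))\le(s+1)\log\{2\sqrt p\,(L+1)V^2/\delta\}.\tag{2}$$

Regularizing through $s$ alone imposes one resolution on all features of the conditional law. Yet the location of an atom needs a fine resolution, whereas a diffuse component is better estimated at a coarse one. We therefore take the networks large enough to make the approximation error negligible, and regularize by keeping them close to the target class.

## 4 Convergence rates and error analysis

For a cube $D\subset\mathbb R^t$, let $\mathcal H_t^\alpha(D,K)$ be the Hölder ball of radius $K$. Its norm is the sum of the sup-norms of all derivatives of order less than $\alpha$ and the Hölder seminorms of the highest such derivatives.

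As in Chen et al. (2026), the class $\mathcal G=\mathcal G(q,\mathbf d,\mathbf t,\boldsymbol\alpha,K)$, with $K\ge1$, consists of the compositions $g_q\circ\dots\circ g_0$ on $[0,1]^{d+k}$. Here $g_i$ maps $[a_i,b_i]^{d_i}$ into $[a_{i+1},b_{i+1}]^{d_{i+1}}$, all endpoints lie in $[-K,K]$, $d_0=d+k$ and $d_{q+1}=p$. Each component of $g_i$ depends on at most $t_i$ variables and belongs to $\mathcal H^{\alpha_i}_{t_i}([a_i,b_i]^{t_i},K)$. Set
$$\alpha_i^*=\alpha_i\prod_{j>i}(\alpha_j\wedge1),\qquad\gamma=\min_i\frac{\alpha_i^*}{t_i}.$$
Define $\bar\gamma\ge\gamma$ in the same way, with $t_0$ replaced by $t_0\wedge d$.

The following is Lemma 3 of Chen et al. (2026), which goes back to Schmidt-Hieber (2020), expressed in terms of the accuracy.

**Lemma 1.** *For each $0<\delta\le1/2$ there is a class $\mathcal F[\delta]=\mathcal F(L,\mathbf p,s,K)$, with $L\le C\log(1/\delta)$, widths at most $C\delta^{-1/\gamma}$ and $s\le C\delta^{-1/\gamma}\log(1/\delta)$, that approximates every $f\in\mathcal G$ within $\delta$ in $\|\cdot\|_\infty$.*

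Our estimator is
$$\widehat f_m\in\operatorname*{argmin}_{f\in\mathcal F_n}\mathcal R_n^{(m)}(f),\qquad\mathcal F_n=\Big\{f\in\mathcal F[1/n]:\inf_{g\in\mathcal G}\|f-g\|_\infty\le1/n\Big\}.\tag{3}$$
The class $\mathcal F_n$ is compact, so a measurable minimizer exists. Write
$$\rho_\eta(n)=\begin{cases}n^{-\eta},&\eta<1/2,\\ n^{-1/2}\log n,&\eta=1/2,\\ n^{-1/2},&\eta>1/2.\end{cases}$$

**Theorem 2.** *Let $r_n=\rho_{\bar\gamma}(n)$ if $\bar\gamma\le1/2$. Otherwise let $r_n=n^{-(1+\kappa)/(2+\kappa)}$, where $\kappa=\gamma(2-1/\bar\gamma)$. For all laws of $X$ and $\varepsilon$, all $f^*\in\mathcal G$ and all $n,m\ge2$,*
$$\mathbb E\,\mathcal E(\widehat f_m)\le C\{r_n+\rho_\gamma(nm)\}.$$
*In particular,*
$$\mathbb E\,\mathcal E(\widehat f_m)\le C\begin{cases}n^{-\gamma},&\gamma<1/2,\\ n^{-1/2}\log n,&\gamma=1/2,\\ n^{-2\gamma/(2\gamma+1)}+(nm)^{-1/2},&\gamma>1/2.\end{cases}\tag{4}$$

The bound (4) is polynomially smaller than that of Chen et al. for every $\gamma$ and every $m\ge2$. For $\gamma>1/2$ it doubles their exponent once $m\ge n^{(2\gamma-1)/(2\gamma+1)}$.

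To assess optimality, let $\mathfrak M_n=\inf\sup_{f^*\in\mathcal G}\mathbb E\,\mathcal E$ be the minimax risk when $X$ and $\varepsilon$ are uniform. The infimum is over all estimators of the conditional law.

**Theorem 3.** *The following hold for all sufficiently large $n$.*

*(i) For each $i$, $\mathfrak M_n\ge cn^{-\alpha_i^*/t}$, where $t=\min\{t_i,d,d_1,\dots,d_i\}$.*

*(ii) Suppose that $t_q,d_1,\dots,d_q\ge2$, $i<q$ and $t_i\le\min\{d,d_1-1,\dots,d_i-1\}$. Then $\mathfrak M_n\ge cn^{-2\alpha_i^*/(2\alpha_i^*+t_i)}$.*

The condition in (ii) lets one noise coordinate bypass layer $i$, as in $Y=g(X)+\varepsilon$. If it holds at a layer attaining $\gamma$, and $\gamma\ne1/2$, then
$$\mathfrak M_n\asymp n^{-\gamma}+n^{-2\gamma/(2\gamma+1)},$$
with no logarithmic gap. For $\gamma<1/2$, two noise draws per observation already attain this rate.

These bounds do not settle the Hölder class, where $q=0$, $t_0=d+k$ and $\alpha=\alpha_0$, so that the hardest layer mixes covariates and noise. For $d\ge2$, let $\alpha^\dagger$ be the larger root of
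$$2(d-1)\alpha^2-d(d+2)\alpha+d^2=0,$$
and put $\alpha^\dagger=\infty$ for $d=1$. Then $\alpha^\dagger>d/2$; for example, $\alpha^\dagger=3$ when $d=3$. Define
$$\beta_0=\min\Big\{\frac\alpha d,\frac{2\alpha}{2\alpha+d}\Big\},\qquad
\beta=\begin{cases}\alpha/d,&\alpha\le d/2,\\[2pt] \dfrac{2\alpha}{2\alpha+d},&d/2<\alpha\le\alpha^\dagger,\\[8pt] \dfrac{(d+2)\alpha-d}{(2d+1)\alpha-d},&\alpha>\alpha^\dagger.\end{cases}$$
For $\alpha>1$, cross-multiplication shows that $\beta$ is the smallest of the three expressions, and that $\beta<\beta_0$ exactly when $\alpha>\alpha^\dagger$.

**Theorem 4.** *Let $q=0$ and $t_0=d+k$, with $p$ arbitrary.*

*(i) Suppose that $X$ has a density bounded above and away from zero on $[0,1]^d$. For every $k$, every noise law, all $f^*\in\mathcal G$ and all $n,m\ge2$,*
$$\mathbb E\,\mathcal E(\widehat f_m)\le C\{n^{-\beta}(\log n)^{2d+1}+\rho_\gamma(nm)\}.$$
*If $k(d-1)\le d$, in particular if $k=1$, the same bound holds with $\beta_0$ in place of $\beta$.*

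*(ii) For all sufficiently large $n$, $\mathfrak M_n\ge cn^{-\beta_0}$. If $k\ge(d+1)(\alpha+1)+2$, then also $\mathfrak M_n\ge cn^{-\beta}$.*

The Monte Carlo term is negligible once $m\ge n^{2\vee(1/\gamma)}$. Theorem 4 thus gives the minimax exponent for every $k$ when $\alpha\le\alpha^\dagger$, and for every $\alpha$ when the noise is scalar or high-dimensional.

For example, take $d=5$ and $\alpha=10$. The minimax exponent is $4/5$ for $k=1$ and $13/21$ for every $k\ge68$. At $k=68$, the exponent of Chen et al. is $10/93$, and $\gamma/(\gamma+1)=10/83$.

The third regime arises because a smooth function of many noise coordinates can encode a mixture of very many hyperplanes. Each hyperplane can then be perturbed separately.

### 4.1 Error decomposition

Let $P$ be the law of $(X,\xi)$ and $P_n$ the empirical measure of the $(X_i,\xi_i)$. For an even function $\psi$ on $\mathbb R^p$, set
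$$L_f(x,\xi)=\mathbb E\big[\psi(f(x,\varepsilon)-f^*(x,\xi))-\tfrac12\psi(f(x,\varepsilon)-f(x,\varepsilon'))\big],\qquad\ell_f=L_f-L_{f^*}.$$
We measure the stochastic error by an offset process (compare Liang et al., 2015),
$$\Omega(\psi)=\mathbb E\sup_{f\in\mathcal G}\{(P-P_n)\ell_f-\tfrac12P\ell_f\}.$$
For $\psi=|\cdot|$ we have $P\ell_f=\mathcal E(f)$. To separate the scales of the response, we use the classical representation (Schoenberg, 1938)
$$|z|=\int_0^\infty\psi_\sigma(z)w(\sigma)\,d\sigma,\qquad\psi_\sigma(z)=(1\vee\sigma)^2\big(1-e^{-|z|^2/\sigma^2}\big),\qquad w(\sigma)=\frac1{\sqrt\pi(1\vee\sigma)^2}.\tag{5}$$
Throughout, $\tau=\sigma\wedge1$.

**Lemma 5.** *The estimator (3) satisfies*
$$\mathbb E\,\mathcal E(\widehat f_m)\le\frac Cn+2\Omega(|\cdot|)+4\,\mathbb E\sup_{f\in\mathcal G}|\mathcal R_n^{(m)}(f)-\mathcal R_n(f)|.$$
*Moreover, $\Omega(|\cdot|)\le\int_0^\infty\Omega(\psi_\sigma)w(\sigma)\,d\sigma$.*

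*Proof.* Choose $f\in\mathcal G$ within $2/n$ of $\widehat f_m$. The class $\mathcal F_n$ contains a network within $1/n$ of $f^*$, so $\mathcal R_n^{(m)}(f)\le\mathcal R_n^{(m)}(f^*)+C/n$. Hence, for $\psi=|\cdot|$,
$$P_n\ell_f\le C/n+2\sup_{\mathcal G}|\mathcal R_n^{(m)}-\mathcal R_n|.$$
Insert this into the identity $P\ell_f=2\{(P-P_n)\ell_f-\frac12P\ell_f\}+2P_n\ell_f$, and use $\mathcal E(\widehat f_m)\le P\ell_f+4/n$. The second claim follows from (5), because $\ell_f$ is linear in $\psi$. ∎

The three terms are the approximation, stochastic and Monte Carlo errors. The last is bounded as follows.

**Lemma 6.** $\mathbb E\sup_{f\in\mathcal G}|\mathcal R_n^{(m)}(f)-\mathcal R_n(f)|\le C\rho_\gamma(nm)$.

The stochastic error can now be bounded at a different resolution for each $\sigma$. Our first bound uses the fact that a generator is a mixture of its sections $x\mapsto f(x,e)$.

**Lemma 7.** *If $\bar\gamma>1/2$, then for all $\sigma>0$ and $0<\delta\le1$,*
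$$\Omega(\psi_\sigma)\le C\Big\{\frac{\delta^{-1/\gamma}}n+\frac{\delta^{1-1/(2\bar\gamma)}}{\tau\sqrt n}+(n\tau^{1/\bar\gamma})^{-2\bar\gamma/(2\bar\gamma+1)}\Big\}.$$

The second bound uses the fact that two smooth sections can cross steeply only on a small set. Its exponents do not involve $k$.

**Lemma 8.** *Assume the setting of Theorem 4(i), with $\alpha>d/2$. Let $b>0$ satisfy $b^\alpha\le\tau$. Put $v=0$ if $b\le\tau$. Otherwise $\alpha>1$, and we put $v=(b^\alpha/\tau)^{1/(2\alpha-2)}$. Then*
$$\Omega(\psi_\sigma)\le C(\log n)^{2d}\Big\{\frac1{nb^d}+\frac{b^{2\alpha}}{\tau^2}+\frac v{\sqrt{n\tau^{d/\alpha}}}\Big\}.$$

## 5 Conclusion

Engression over a smoothness-constrained network class is minimax optimal for the compositional classes identified after Theorem 3. For Hölder generators it is optimal up to logarithms with scalar or high-dimensional noise, and the two rates differ exactly when $\alpha>\alpha^\dagger$.

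Some cases remain open. When $\alpha>\alpha^\dagger$ and $d/(d-1)<k<(d+1)(\alpha+1)+2$, Theorems 2 and 4 only place the minimax exponent between $\max\{\beta,(2\alpha+k)/(2\alpha+d+2k)\}$ and $\beta_0$. Our bounds also need not match for compositional classes outside the conditions of Theorem 3. Finally, (3) is a global minimizer under a constraint that depends on $\mathcal G$. Section 6.4 relaxes the constraint for Theorem 2, but we claim nothing about computation or about unconstrained networks.

## 6 Proofs and additional results

### 6.1 Auxiliary results

Let $\mathcal S=\{f(\cdot,e):f\in\mathcal G,\ e\in[0,1]^k\}$ be the class of sections.

**Lemma 9.** *For $0<\delta\le1$, $\log\mathcal N(\delta,\mathcal G)\le C\delta^{-1/\gamma}$ and $\log\mathcal N(\delta,\mathcal S)\le C\delta^{-1/\bar\gamma}$.*

*Proof.* By Whitney's extension theorem, each component of $g_i$ extends to $[-K,K]^{t_i}$ with Hölder norm at most $C$. Such functions have a $\delta_i$-net of log-cardinality at most $C\delta_i^{-t_i/\alpha_i}$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Truncate the net functions to $[-K,K]$. Since layer $j$ is $(\alpha_j\wedge1)$-Hölder, composing the approximants gives an error of at most $C\sum_i\delta_i^{\alpha_i^*/\alpha_i}$. Take $\delta_i=(c\delta)^{\alpha_i/\alpha_i^*}$, and note that there are finitely many choices of active variables. Sections are compositions of the same kind, with $t_0\wedge d$ in place of $t_0$. ∎

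At the cost of a constant, we take all nets inside the class being covered. We next record standard maximal inequalities.

**Lemma 10.** *Let $P_n$ be the empirical measure of $n$ independent variables and $P$ its mean.*

*(a) Let $\mathcal A$ be a finite class with $|a|\le B$ and $Pa^2\le s^2$ for all $a\in\mathcal A$. Put $H=\log(2|\mathcal A|)$. Then, for every $\lambda>0$,*
$$\mathbb E\max_{\mathcal A}|(P-P_n)a|\le C\min\Big\{B\sqrt{\tfrac Hn},\ s\sqrt{\tfrac Hn}+\tfrac{BH}n\Big\},$$
$$\mathbb E\max_{\mathcal A}\{(P-P_n)a-\lambda Pa^2\}\le(2B+\lambda^{-1})\tfrac Hn.$$

*(b) Let $(\mathcal T,\mathrm d)$ have diameter at most $C$ and metric entropy at most $C\delta^{-1/\eta}$. Suppose that $\|a_t-a_{t'}\|_\infty\le B\,\mathrm d(t,t')$. If also $\|a_t\|_\infty\le B$, then $\mathbb E\sup_t|(P-P_n)a_t|\le CB\rho_\eta(n)$. If $\eta>1/2$, then*
$$\mathbb E\sup_{\mathrm d(t,t')\le\delta}|(P-P_n)(a_t-a_{t'})|\le CB\delta^{1-1/(2\eta)}n^{-1/2}.$$

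*Proof.* The first bound is the Hoeffding and Bernstein maximal inequality. Part (b) is Dudley's chaining bound, truncated at radius $n^{-\eta}$ when $\eta\le1/2$. For both, see van der Vaart and Wellner (1996, Section 2.2). For the second bound in (a), put $t=\lambda\wedge(2B)^{-1}$. Then $\mathbb E\exp\{tn[(P-P_n)a-\lambda Pa^2]\}\le1$. Sum over $\mathcal A$ and apply Jensen's inequality. ∎

The next lemma is the usual least-squares form of a kernel score (see Sejdinovic et al., 2013).

**Lemma 11.** *On any fixed bounded set, $\psi_\sigma$ is bounded by $C$ and is $C/\tau$-Lipschitz. For $\psi=\psi_\sigma$ there are Hilbert-valued maps $\Delta_f$ and $\zeta$, of norm at most $C$, such that $\zeta$ does not depend on $f$ and*
$$\ell_f(x,\xi)=\|\Delta_f(x)\|^2-2\langle\Delta_f(x),\zeta(x,\xi)\rangle.$$
*Moreover, $P\ell_f=\mathbb E\|\Delta_f(X)\|^2$ and $P\ell_f^2\le CP\ell_f$.*

*Proof.* The first claim follows from (5) and $|\nabla\psi_\sigma(z)|=2|z|\tau^{-2}e^{-|z|^2/\sigma^2}$. The Gaussian kernel is positive definite, so $\psi_\sigma(y-y')=\|\phi(y)-\phi(y')\|^2$ for some feature map $\phi$. With $\mu_f(x)=\mathbb E\phi(f(x,\varepsilon))$, expanding the squares gives $L_f(x,\xi)=\|\mu_f(x)-\phi(f^*(x,\xi))\|^2$. Take $\Delta_f=\mu_f-\mu_{f^*}$ and $\zeta(x,\xi)=\phi(f^*(x,\xi))-\mu_{f^*}(x)$. Both are bounded, $\zeta$ is centred given $x$, and $|\ell_f|\le C\|\Delta_f\|$. ∎

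The following lemma is the geometric input. Its proof compares a smooth function with its Taylor polynomials, in the spirit of the quantitative Sard theorem of Yomdin (1983).

**Lemma 12.** *There is a constant $A\ge2$ with the following property. Let $u$ have components in $\mathcal H^\alpha_d([0,1]^d,2K)$, partition $[0,1]^d$ into cubes of side $b$, and let $\lambda\ge b^\alpha$. Call a cube $Q$ steep if $\min_Q|u|\le\lambda$ and $\max_Q|u|>A\lambda$. If $b\le\lambda$, no cube is steep. Otherwise the steep cubes have total volume at most $C(b^\alpha/\lambda)^{1/(\alpha-1)}$.*

*Proof.* The oscillation of $u$ on a cube is at most $Cb^{\alpha\wedge1}$, which proves the first claim for large $A$. Suppose that $b>\lambda$, so that $\alpha>1$.

We first show that for $g\in\mathcal H_1^\alpha([0,1],2K)$, $r>0$ and $0<s\le2K$,
$$\operatorname{Leb}\{|g|\le r,\ |g'|\ge s\}\le Crs^{-1-1/(\alpha-1)}.\tag{6}$$
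Divide $[0,1]$ into at most $Cs^{-1/(\alpha-1)}$ intervals, on each of which $g'$ is within $s/4$ of a Taylor polynomial $T$ of bounded degree. Within such an interval, the set $\{|T|\ge3s/4\}$ contains $\{|g'|\ge s\}$ and has at most $C$ components. On each component $|g'|\ge s/2$, so $g$ is monotone there and $\{|g|\le r\}$ has length at most $4r/s$. This proves (6).

Now let $Q$ be steep, and put $S=\max_{i,j}\max_Q|\partial_iu_j|\le2K$. The oscillation of $u$ on $Q$ is at most $C_0bS$. Hence
$$S\ge\frac{(A-1)\lambda}{C_0b}\ge\frac{A-1}{C_0}\,b^{\alpha-1},\qquad\max_Q|u|\le2C_0bS.$$
Fix $i,j$ attaining $S$. For large $A$, the function $\partial_iu_j$ is within $Cb^{\alpha-1}\le S/8$ of a Taylor polynomial $T$ on $Q$. Then $7S/8\le\max_Q|T|\le9S/8$, and Markov's polynomial inequality gives $|\nabla T|\le CS/b$ on $Q$. Thus $|\partial_iu_j|\ge S/2$ on a subset of $Q$ of volume at least $cb^d$.

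Let $s$ be the integer power of two in $(S/4,S/2]$. For large $A$ we have $s\ge\lambda/b$, and the subset just found lies in
$$E_{ijs}=\{|u_j|\le8C_0bs,\ |\partial_iu_j|\ge s\}.$$
By (6) and Fubini's theorem, $E_{ijs}$ has volume at most $Cbs^{-1/(\alpha-1)}$. Summing over $i$, $j$ and dyadic $s\in[\lambda/b,2K]$ bounds the volume of the steep cubes by $Cb(b/\lambda)^{1/(\alpha-1)}=C(b^\alpha/\lambda)^{1/(\alpha-1)}$. ∎

### 6.2 Proofs of the upper bounds

For $\mathbf g=(g,g')\in\mathcal S^2$, define
$$a_{\mathbf g}(x,\xi)=\psi(g(x)-f^*(x,\xi))-\tfrac12\psi(g(x)-g'(x)).$$
Then
$$L_f=\mathbb E\,a_{\mathbf g}\quad\text{for the random pair }\mathbf g=(f(\cdot,\varepsilon),f(\cdot,\varepsilon')).\tag{7}$$
For $\psi=|\cdot|$ and for $\psi=\psi_\sigma$ we have $P\ell_f\ge0$, and therefore
$$\Omega(\psi)\le2\,\mathbb E\sup_{\mathbf g\in\mathcal S^2}|(P-P_n)a_{\mathbf g}|.\tag{8}$$
Equip $\mathcal S^2$ with the larger of the two sup-distances. For $\psi=\psi_\sigma$, the functions $a_{\mathbf g}$ are bounded by $C$ and are $C/\tau$-Lipschitz in $\mathbf g$.

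**Proof of Lemma 6.** Condition on the data. The $i$th summand of $\mathcal R_n^{(m)}(f)$ is the average, over ordered pairs of distinct draws, of
$$|Y_i-f(X_i,e)|-\tfrac12|f(X_i,e)-f(X_i,e')|.$$
By Hoeffding's permutation representation, $\mathcal R_n^{(m)}$ is an average over permutations of means of $n\lfloor m/2\rfloor$ independent terms, each mean having expectation $\mathcal R_n$. The terms are bounded and $2$-Lipschitz in $f$. Apply Jensen's inequality, Lemma 9 and Lemma 10(b). ∎

**Proof of Lemma 7.** Put $\vartheta=1-1/(2\bar\gamma)>0$. If $\delta>\tau$, use (8), the Hoeffding bound on a $\tau$-net of $\mathcal S^2$, and Lemma 10(b) for the remainder. This gives
$$\Omega(\psi_\sigma)\le C\tau^{\vartheta-1}n^{-1/2}\le C\delta^\vartheta/(\tau\sqrt n).$$

Now let $\delta\le\tau$. We apply Maurey's sampling argument at several scales, as in entropy bounds for convex hulls (Carl et al., 1999). Let $R$ be the expression in braces in the lemma. Define $\delta_*$ by $\delta_*^{-1/\bar\gamma}/n=\delta_*^2/\tau^2$; this common value is the third term of $R$. Put $\delta_j=2^{-j}\delta$, and let $J\ge0$ be the first index with $\delta_J\le\delta_*$. Let $\pi_j$ be a nearest-point map onto a $\delta_j$-net of $\mathcal S^2$.

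Fix $f\in\mathcal G$, and let $f_0$ be a nearest point in a $\delta$-net of $\mathcal G$. With $\mathbf g$ as in (7), set
$$\mathbf g_0=\pi_0(f_0(\cdot,\varepsilon),f_0(\cdot,\varepsilon')),\qquad\mathbf g_j=\pi_j\mathbf g\quad(j\ge1).$$
Each $\mathbf g_j$ is within $2\delta_j$ of $\mathbf g$, and
$$\ell_f=\mathbb E\,a_{\mathbf g_0}-L_{f^*}+\sum_{j=1}^J\mathbb E(a_{\mathbf g_j}-a_{\mathbf g_{j-1}})+r_f,\qquad r_f=\mathbb E(a_{\mathbf g}-a_{\mathbf g_J}).$$
Here $|r_f|\le C\delta_*/\tau$, and Lemma 10(b) gives $\mathbb E\sup_f|(P-P_n)r_f|\le CR$.

Drop $r_f$, and replace the $j$th expectation in the sum by an average of
$$M_j=\big\lceil\sqrt n\,\delta_j^{2-\vartheta}/\tau\big\rceil$$
independent copies, drawn independently for different $j$. Call the resulting random function $\tilde\ell$, and write $\tilde{\mathbb E}$ for expectation over these draws. Then $\tilde{\mathbb E}\tilde\ell=\ell_f-r_f$. The $j$th increments are bounded by $C\delta_j/\tau$, so $|\tilde\ell|\le C$.

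As $f$ and the draws vary, $\tilde\ell$ ranges over a finite class $\mathcal A$ with
$$\log(2|\mathcal A|)\le C\Big(\delta^{-1/\gamma}+\sum_{j=1}^JM_j\delta_j^{-1/\bar\gamma}\Big)\le C\Big(\delta^{-1/\gamma}+\frac{\sqrt n\,\delta^\vartheta}\tau+\delta_*^{-1/\bar\gamma}\Big)=CnR.$$
By independence and Lemma 11,
$$\tilde{\mathbb E}P\tilde\ell^{\,2}\le2P\ell_f^2+C\frac{\delta_*^2}{\tau^2}+C\sum_{j=1}^J\frac{\delta_j^2}{\tau^2M_j}\le C_1P\ell_f+CR.$$
With $\lambda=1/(2C_1)$, it follows that
$$(P-P_n)\ell_f-\tfrac12P\ell_f\le\max_{a\in\mathcal A}\{(P-P_n)a-\lambda Pa^2\}+(P-P_n)r_f+CR.$$
Take the supremum over $f$ and apply Lemma 10(a). ∎

**Proof of Theorem 2.** By Lemmas 5 and 6, it suffices to show that $\Omega(|\cdot|)\le Cr_n$. For $\bar\gamma\le1/2$ this follows from (8), Lemma 9 and Lemma 10(b).

For $\bar\gamma>1/2$, choose $\delta$ in Lemma 7 so that $\delta^{1-1/(2\bar\gamma)+1/\gamma}=\tau/\sqrt n$. The first two terms then equal $n^{-1}(n/\tau^2)^{1/(2+\kappa)}$. The third equals $n^{-1}(n/\tau^2)^{1/(2\bar\gamma+1)}$, which is no larger because $\kappa\le2\bar\gamma-1$. Hence
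$$\Omega(\psi_\sigma)\le Cr_n\tau^{-2/(2+\kappa)}.$$
This is integrable against $w$, since $\kappa>0$. Finally, (4) follows from $\bar\gamma\ge\gamma$ and $\kappa\ge2\gamma-1$. ∎

**Proof of Lemma 8.** Decreasing $b$ by a factor of at most two, we may assume that $1/b$ is an integer. Partition $[0,1]^d$ into cubes of side $b$. Put $\Lambda=(\log n)^{2d}$ and $D=\lceil C_2\log n\rceil$, where $C_2$ is a large constant.

Let $\Pi$ be the orthogonal projection in $L^2(dx)$ onto the functions that are polynomials of degree at most $D$ in each variable on every cube. The Legendre expansion shows that its kernel $\mathcal K(x,x')$ vanishes unless $x$ and $x'$ share a cube, and is bounded by $(D+1)^{2d}b^{-d}$. Consequently, for every cube $Q$ and every bounded $F$,
$$\int\mathcal K(x,x')^2dx'=\mathcal K(x,x)\le C\Lambda b^{-d},\qquad\sup_Q|(I-\Pi)F|\le C\Lambda\sup_Q|F|.\tag{9}$$
We apply $\Pi$ in $x$ *with the latent noise $\xi$ held fixed*, and split $\ell_f=\Pi\ell_f+(I-\Pi)\ell_f$.

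*Bounding the polynomial part.* Let $\mathbb H$ be the Hilbert space of Lemma 11. In $L^2(dx;\mathbb R\oplus\mathbb H)$, define
$$U_f=(\|\Delta_f\|^2,-2\Delta_f),\qquad V(x,\xi)=\mathcal K(x,\cdot)\,(1,\zeta(\cdot,\xi)).$$
Then $\Pi\ell_f(x,\xi)=\langle U_f,V(x,\xi)\rangle$. The lower bound on the density of $X$ gives $\|U_f\|^2\le CP\ell_f$, and (9) gives $\|V\|^2\le C\Lambda b^{-d}$. By the Cauchy–Schwarz inequality,
$$\mathbb E\sup_f\{(P-P_n)\Pi\ell_f-\tfrac12P\ell_f\}\le C\,\mathbb E\|(P-P_n)V\|^2\le\frac{C\Lambda}{nb^d}.\tag{10}$$

*Localizing the residual.* Put $\eta=b^\alpha/\tau+1/n$ and $\lambda=\tau\max\{2K\sqrt p,\sqrt{\log n}\}$. Let $u$ be a difference of two sections, and consider a cube that is not steep for $u$. There are two cases.

If $|u|>\lambda$ throughout the cube, then $\sigma<1$, because $|u|\le2K\sqrt p$. Hence $|\psi_\sigma(u)-1|\le1/n$ there.

Otherwise $|u|\le A\lambda$ throughout the cube. A Taylor polynomial $T$ of $u$ satisfies $|u-T|\le Cb^\alpha\le C\tau$. Thus $|\psi_\sigma(u)-\psi_\sigma(T)|\le Cb^\alpha/\tau$ and $|T|^2/\tau^2\le C\log n$. The $j$th term of the exponential series for $\psi_\sigma(T)$ is at most $(|T|^2/\tau^2)^j/j!$ in absolute value. Truncating after $O(\log n)$ terms therefore leaves an error of at most $1/n$.

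In both cases, if $C_2$ is large enough, $\psi_\sigma(u)$ is within $C\eta$ of a polynomial of degree at most $D$ on the cube.

Now let $c_{\mathbf g}=(I-\Pi)a_{\mathbf g}$. For each $\xi$, apply Lemma 12 to $g-f^*(\cdot,\xi)$ and to $g-g'$. Using (9), $\lambda\ge\tau$ and the upper bound on the density of $X$, we obtain
$$|c_{\mathbf g}|\le C\Lambda\eta\quad\text{outside a set of $P$-probability at most }Cv^2.\tag{11}$$
By (9), we also have $|c_{\mathbf g}|\le C\Lambda$ everywhere, and $c_{\mathbf g}$ is $C\Lambda/\tau$-Lipschitz in $\mathbf g$.

*Chaining the residual.* By (7),
$$\sup_f(P-P_n)(I-\Pi)\ell_f\le2\sup_{\mathbf g}|(P-P_n)c_{\mathbf g}|.$$
Let $\pi_j$ be a nearest-point map onto a $2^{-j}\tau$-net of $\mathcal S^2$, and let $J\ge0$ be the first index with $2^{-J}\tau\le b^\alpha$. Consider the links $c_{\pi_0\mathbf g}$ at level $0$ and $c_{\pi_j\mathbf g}-c_{\pi_{j-1}\mathbf g}$ at level $j\ge1$.

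The links at level $j$ have log-cardinality at most $H_j=C(2^{-j}\tau)^{-d/\alpha}$ and are bounded by $C\Lambda2^{-j}$. Applying (11) to both ends of a link shows that its $L^2(P)$-norm is at most $C\Lambda(2^{-j}v+\eta)$. By Lemma 10(a) and $\alpha>d/2$, the links contribute at most
$$C\Lambda\sum_{j=0}^J\Big\{(2^{-j}v+\eta)\sqrt{\frac{H_j}n}+\frac{2^{-j}H_j}n\Big\}\le C\Lambda\Big\{\frac v{\sqrt{n\tau^{d/\alpha}}}+\frac\eta{\sqrt{nb^d}}+\frac1{nb^d}\Big\}.$$
By Lemma 10(b), the remainder $c_{\mathbf g}-c_{\pi_J\mathbf g}$ contributes at most $C\Lambda\tau^{-1}b^{\alpha-d/2}n^{-1/2}\le C\Lambda\eta/\sqrt{nb^d}$. Finally,
$$\frac\eta{\sqrt{nb^d}}\le C\Big(\frac{b^{2\alpha}}{\tau^2}+\frac1{nb^d}\Big).$$
Together with (10), this proves the lemma. ∎

**Proof of Theorem 4(i).** Here $\gamma=\alpha/(d+k)$ and $\bar\gamma=\alpha/d$. Theorem 2 covers $\alpha\le d/2$, so assume that $\alpha>d/2$. Since $\Omega(\psi_\sigma)\le C$ for every $\sigma$, Lemma 5 gives
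$$\Omega(|\cdot|)\le Cn^{-\alpha/d}+C\log n\sup_{\sigma\ge n^{-\alpha/d}}\tau\,\Omega(\psi_\sigma).\tag{12}$$
In this range $N=n\tau^{d/\alpha}\ge1$. A power of $\tau$ is largest at an endpoint of $[n^{-\alpha/d},1]$, so
$$\tau N^{-2\alpha/(2\alpha+d)}\le n^{-\beta_0}.\tag{13}$$

Define $b_1$ by $b_1^\alpha=\tau N^{-\alpha/(2\alpha+d)}$. Then $1/(nb_1^d)=N^{-2\alpha/(2\alpha+d)}$. For $b\le b_1$, the second term in Lemma 8 is at most the first. Taking $b=b_1\wedge\tau$, for which $v=0$, yields
$$\tau\,\Omega(\psi_\sigma)\le C(\log n)^{2d}\{n^{-\beta_0}+\tau^{1-d}/n\}.\tag{14}$$

*The case $k(d-1)\le d$.* Put $h=n^{-1/(2\alpha+d)}$. If $\tau\ge h^k$, then $\tau^{1-d}/n\le h^{-d}/n=n^{-\beta_0}$, and (14) applies. If $\tau<h^k$, Lemma 7 with $\delta=h^\alpha$ and (13) give
$$\tau\,\Omega(\psi_\sigma)\le C\{\tau h^{-d-k}/n+h^{\alpha-d/2}n^{-1/2}+n^{-\beta_0}\}\le Cn^{-\beta_0}.$$
This case includes $d=1$.

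*The general case.* We may assume that $d\ge2$, so that $\alpha>1$. Define $b_2$ by $(b_2^\alpha/\tau)^{d/\alpha+1/(2\alpha-2)}=N^{-1/2}$. For $b\le b_2$, the third term in Lemma 8 is at most the first. Moreover,
$$\frac1{nb_2^d}=N^{-\theta},\qquad\theta=\frac{\alpha+d(\alpha-1)}{\alpha+2d(\alpha-1)}.$$
Taking $b=b_1\wedge b_2$ yields
$$\tau\,\Omega(\psi_\sigma)\le C(\log n)^{2d}\{n^{-\beta_0}+\tau N^{-\theta}\}.\tag{15}$$
The last terms of (14) and (15) coincide at $\tau_*=n^{-\alpha/((2d+1)\alpha-d)}\in[n^{-\alpha/d},1]$. Their common value there is
$$n^{-\frac{(d+2)\alpha-d}{(2d+1)\alpha-d}}\le n^{-\beta}.$$
For $\tau\ge\tau_*$ use (14), whose last term is decreasing in $\tau$. For $\tau\le\tau_*$ use (15), whose last term is a power of $\tau$ and equals $n^{-\alpha/d}$ at $\tau=n^{-\alpha/d}$. The supremum in (12) is therefore at most $C(\log n)^{2d}n^{-\beta}$.

In both cases, Lemmas 5 and 6 complete the proof. ∎

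### 6.3 Proofs of the lower bounds

In all constructions only the first coordinate of the response is nonzero, so distances between hypotheses are given by (1).

**Lemma 13.** *Let $f_\omega\in\mathcal G$ for $\omega\in\{0,1\}^M$. Suppose that the excess risk of $f_{\omega'}$ under $f_\omega$ is at least $\lambda\sum_j|\omega_j-\omega'_j|$. Suppose also that changing one bit changes the law of $(X,Y)$ by at most $C/n$ in squared Hellinger distance. Then $\mathfrak M_n\ge c\lambda M$ for large $n$.*

*Proof.* Replacing an estimator by a nearest $f_\omega$ multiplies its loss by at most four. The $n$-sample laws of neighbouring hypotheses have Hellinger affinity bounded away from zero. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) then bounds the worst-case expected Hamming error below by $cM$. ∎

Fix a smooth $\varphi:\mathbb R\to[0,1]$ that is supported in $(0,1)$ and equals one on $[1/4,3/4]$. For a box $Q$, let $\varphi_Q$ be the tensor product of copies of $\varphi$, rescaled to $Q$. Throughout, $1/h$ is an integer.

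**Proof of Theorem 3.** We embed bump functions in layer $i$, following Schmidt-Hieber (2020). Partition $[0,1]^t$ into cubes $Q$ of side $h$, and define the layers as follows.

- Each layer before $i$ halves its first $t$ inputs and passes them on.
- Layer $i$ computes $c_0h^{\alpha_i}\sum_Q\omega_Q\varphi_Q(2^iz_{1:t})$.
- Each later layer $j$ computes $z_1^{\alpha_j\wedge1}/2$.

All other components are zero. For small $c_0$ the composition belongs to $\mathcal G$, and it equals
$$g_\omega(x)=c_1h^{\alpha_i^*}\sum_Q\omega_Q\,\varphi_Q(x_{1:t})^{\alpha_i^*/\alpha_i}.$$

For (i), take $Y=g_\omega(X)$. The excess risk between two hypotheses is $\mathbb E|g_\omega-g_{\omega'}|$, so $\lambda\asymp h^{t+\alpha_i^*}$. One bit contributes at most $2h^t$ to the squared Hellinger distance. Apply Lemma 13 with $M=h^{-t}$ and $h\asymp n^{-1/t}$.

For (ii), we have $t=t_i$. Use a spare coordinate to carry one noise variable $e$ to the last layer, halving it at each step. Since $t_q\ge2$, for small $c_2$ the last layer can output
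$$Y=c_2\{e+g_\omega(X)\,e(1-e)\}.\tag{16}$$
For $0\le z\le1/2$, the map $e\mapsto e+ze(1-e)$ is an increasing bijection of $[0,1]$. It sends the uniform law to a law with density $1+O(z)$ and mean $1/2+z/6$. One bit therefore contributes $O(h^{t+2\alpha_i^*})$ to the squared Hellinger distance. By (1) and the Cauchy–Schwarz inequality, the excess risk is at least $c\,\mathbb E(g_\omega-g_{\omega'})^2$, so $\lambda\asymp h^{t+2\alpha_i^*}$. Take $h\asymp n^{-1/(2\alpha_i^*+t)}$. ∎

**Proof of Theorem 4(ii).** Take $g_\omega=c_0h^\alpha\sum_Q\omega_Q\varphi_Q$ on $[0,1]^d$. Both $Y=g_\omega(X)$ and (16) then have Hölder generators, and the preceding proof gives $\mathfrak M_n\ge cn^{-\beta_0}$. It remains to obtain the third exponent for $\alpha>1$. Let $r$ be the smallest integer exceeding $\alpha$, so that $k\ge r(d+1)+2$.

*A smooth staircase.* This step adapts the idea of Whitney's (1935) example. Let $\chi_j$ be the $j$th binary digit, viewed as a periodic function and mollified over a radius $2^{-j}/(32j^2)$. Its $\alpha$-Hölder norm is at most $C(j^22^j)^\alpha$. Since $r>\alpha$, the functions
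$$S_J(u)=\sum_{j=1}^J2^{-rj}\sum_{i=1}^r2^{i-1}\chi_j(u_i),\qquad u\in[0,1]^r,$$
have $\alpha$-Hölder norms bounded uniformly in $J$. They take values in $[0,1]$.

The mollification zones of levels $j\le J$ have total length at most $\sum_j1/(16j^2)<1/8$. They are centred at multiples of $2^{-J}$. Hence a zone that meets the middle half of a dyadic interval of length $2^{-J}$ covers at least a quarter of that interval. At least half of these middle halves therefore avoid all zones.

Call a product of $r$ such middle halves a plateau. There are at least $2^{r(J-1)}$ plateaus, each a cube of side $2^{-J-1}$. On a plateau, $S_J$ is a constant in $2^{-rJ}\mathbb Z$ whose binary digits interleave those of the $u_i$. Distinct plateaus thus give distinct values.

*The hypotheses.* Put $\sigma=h^\alpha$. For small $h$, choose integers $J_0,J_1\ge1$ such that
$$A_0=2^{-rJ_0}/\sigma\qquad\text{and}\qquad A_1=2^{-rJ_1}h/\sigma$$
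both lie in $[64,64\cdot2^r)$. Denote the noise coordinates that we use by $e_0$ and $e=(e_1,u_0,\dots,u_d)$, where each $u_i\in[0,1]^r$. Let $\Theta$ be a smooth function equal to one on $[0,1/3]$ and to zero on $[2/3,1]$. Set
$$f_0=\Theta(e_1)\Big\{S_{J_0}(u_0)+\sum_{i=1}^dx_iS_{J_1}(u_i)+\sigma e_0\Big\}+\{1-\Theta(e_1)\}(d+3)(3e_1-2).$$

Consider the boxes $B=[0,1/3]\times B_0\times\dots\times B_d$, where $B_0$ is a plateau of $S_{J_0}$ and $B_1,\dots,B_d$ are plateaus of $S_{J_1}$. These boxes are disjoint, and their sides are at least $h/2$. They have a common volume
$$W\asymp\sigma(\sigma/h)^d,$$
and their number is of order $1/W$. With $Q$ ranging over the cubes of side $h$ in $[0,1]^d$, define
$$f_\omega=f_0+\sigma\sum_{Q,B}\omega_{Q,B}\,\varphi_Q(x)\varphi_B(e).$$
The number of bits is $M\asymp h^{-d}/W$.

The bumps have disjoint supports, and their derivatives of order $j$ are $O(h^{\alpha-j})$. The Hölder norms of the $f_\omega$ are therefore uniformly bounded. Multiplying by a small constant puts them in $\mathcal G$. This multiplies the excess risks by the same constant and leaves the Hellinger distances unchanged, so we ignore it.

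For $x\in Q$ and $e\in B$,
$$f_\omega=\sigma\{A_0i_B+A_1j_B^\top x/h+e_0+\omega_{Q,B}\varphi_Q(x)\varphi_B(e)\},\tag{17}$$
where the pairs $(i_B,j_B)\in\mathbb Z\times\mathbb Z^d$ are distinct for distinct boxes. All these values lie in $[0,d+3]$.

*Bounding the Hellinger distance.* The event $e_1\ge2/3$ gives every conditional law a component with density $1/(3d+9)$ on $[0,d+3]$. Changing $\omega_{Q,B}$ affects only $x\in Q$. For such $x$, by (17), it changes the conditional law by a signed density that is bounded by $W/\sigma$ and supported on a subinterval of $[0,d+3]$ of length $2\sigma$. The squared Hellinger distance is therefore at most
$$Ch^dW^2/\sigma\asymp h^{(2d+1)\alpha-d}.\tag{18}$$

*Separating the hypotheses.* Let $U$ be the distribution function of $e_0$. With $e$ uniform on $B$, put
$$G(t)=\mathbb E\{U(t)-U(t-\varphi_B(e))\}.$$
This function does not depend on $B$ or $h$. It is nonnegative, is supported on $[0,2]$ and has positive integral. Its Fourier transform thus satisfies $|\widehat G(\nu)|\ge\cos(1)\int G$ for $|\nu|\le1/2$.

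Write $c_{Q,B}=\omega_{Q,B}-\omega'_{Q,B}$, and let $Q^\circ$ be the central subcube of $Q$ of side $h/2$. For $x\in Q^\circ$, (17) gives
$$F_{f_{\omega'}}(\sigma t\mid x)-F_{f_\omega}(\sigma t\mid x)=W\sum_Bc_{Q,B}\,G(t-A_0i_B-A_1j_B^\top x/h).$$
By Plancherel's theorem in $t$, the contribution of $Q$ to (1) is at least
$$c\,\sigma h^dW^2\int_{1/4}^{1/2}\int_{Q^\circ/h}\Big|\sum_Bc_{Q,B}\,e^{-\mathrm i\nu(A_0i_B+A_1j_B^\top z)}\Big|^2dz\,d\nu.\tag{19}$$

If $I$ is an interval and $a|I|\ge2\pi$, then full periods cover at least half of $I$, and Parseval's identity gives
$$\int_I\Big|\sum_jc_je^{-\mathrm iajz}\Big|^2dz\ge\frac{|I|}2\sum_j|c_j|^2.$$
Apply this first in each coordinate of $z$, where $a=\nu A_1\ge16$ and $|I|=1/2$. Then apply it in $\nu$, where $a=A_0\ge64$ and $|I|=1/4$. It follows that (19) is at least $c\,\sigma h^dW^2\sum_Bc_{Q,B}^2$.

Choose $h\asymp n^{-1/((2d+1)\alpha-d)}$, so that (18) is $O(1/n)$. Lemma 13, with $\lambda\asymp\sigma h^dW^2$, gives
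$$\mathfrak M_n\ge c\,\sigma W\asymp h^{(d+2)\alpha-d}\asymp n^{-\frac{(d+2)\alpha-d}{(2d+1)\alpha-d}}.$$
This completes the proof. ∎

### 6.4 Performance under a compressibility constraint

The constraint in (3) can be replaced by one that involves networks only. Let $\mathcal F_n'$ consist of those $f\in\mathcal F[1/n]$ that lie within $2\delta$ of $\mathcal F[\delta]$ for every $\delta\in[1/n,1/2]$.

**Proposition 14.** *For every $0<\gamma'<\gamma$, a minimizer of $\mathcal R_n^{(m)}$ over $\mathcal F_n'$ satisfies (4) with $\gamma'$ in place of $\gamma$, with a constant that also depends on $\gamma'$.*

*Proof.* By Lemma 1, $\mathcal F_n'\supseteq\mathcal F_n$, so $\mathcal F_n'$ contains a network within $1/n$ of $f^*$. Apply (2) to $\mathcal F[\delta\vee n^{-1}]$. This shows, uniformly in $n$, that
$$\log\mathcal N(3\delta,\mathcal F_n')\le C\delta^{-1/\gamma}\log^3(1/\delta)\le C\delta^{-1/\gamma'}\qquad(0<\delta\le1/2).$$
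The covering networks have Lipschitz constants at most $\exp\{C\log^2(1/\delta)\}$, and $f^*$ is Hölder continuous. Discretizing the noise variable therefore gives the same entropy bound for the sections of $\mathcal F_n'\cup\{f^*\}$. The proofs of Lemmas 5–7 and Theorem 2 use only boundedness, these two entropy bounds and the approximation of $f^*$. They apply to this class with $\gamma=\bar\gamma=\gamma'$. ∎
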